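# Exact Endpoint Prediction for Flow Matching on Closed Manifolds Characterizes Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

On the circle, the best point prediction of an endpoint can lie opposite the current position although the marginal velocity is zero. We show that this prediction can still produce exact samples if it is allowed to turn the sampler's clock backwards, and we determine the manifolds on which such a repair exists. We consider networks that output one point of a closed manifold, trained by a loss that compares only this point with the true endpoint. The loss, the state space, the deterministic conditional paths and the sampler may all be redesigned. We prove that the trained network and the base distribution can determine the data distribution, for all couplings in a natural class, if and only if the manifold is diffeomorphic to a sphere. With generation in stages, the answer is exactly the products of spheres. On the sphere, we give a simulation-free cosine-loss objective that does not learn the marginal velocity, yet generates every data distribution exactly. Squared geodesic distance fails on every closed manifold, and so does every scheme whose clock always advances.

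## 1 Introduction

Flow matching learns a generative model by averaging over simple paths that end at data points (Lipman et al., 2023; Liu et al., 2023). In Euclidean space, the network may equivalently predict the velocity of a path or its endpoint. Variational flow matching treats the second option as maximum likelihood (Eijkelboom et al., 2024). Its Riemannian Gaussian version, RG-VFM, predicts a point of a manifold under squared geodesic distance (Zaghen et al., 2026).

Ng, Batzolis and Girolami (2026) call an objective *compatible* when its optimum decodes to the marginal velocity, and they show that RG-VFM is not. Their remedy, like Riemannian flow matching (RFM; Chen and Lipman, 2024), predicts a velocity and uses a loss that depends on the current state. This leaves a question about the design that was given up: **on which manifolds can plain endpoint prediction be made exact, if everything else may change?**

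Compatibility cannot settle this question, because a sampler need not follow the marginal velocity. We ask instead whether the trained network contains enough information for *any* sampler. Our contributions are:

- We show that a prediction must determine the line spanned by the mean conditional velocity. Otherwise, two couplings with at most five data points have the same base and the same optimal network, but different data distributions (Proposition 1).
- We show that this condition splits a sphere off the manifold (Theorem 2). One stage of endpoint prediction is therefore possible exactly on spheres, and several stages exactly on products of spheres (Theorems 3 and 4).
- We construct an exact sampler on the sphere from a von Mises–Fisher likelihood of fixed concentration (Theorem 5).

**Table 1.** Objectives on closed manifolds.

| Method | Output | Loss uses the state? | Compatible? | At the population optimum |
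|---|---|---|---|---|
| RFM; Ng et al. | velocity | yes | yes | recovers the marginal flow |
| RG-VFM | endpoint | no | no | need not determine the data |
| Section 4, on spheres | endpoint | no | no | samples exactly |

## 2 Preliminaries

Throughout, $\mathcal M$ is a closed connected smooth manifold of dimension $d\ge1$. We write $\Pi_v$ for Euclidean projection orthogonal to $v$.

**Endpoint losses.** An *endpoint loss* is a continuous function $\ell:\mathcal M\times\mathcal M\to[0,\infty)$ that vanishes exactly on the diagonal and is smooth near it. We require the Hessian $G_z$ of $\ell(\cdot,z)$ at $z$ to be positive definite, so that $G$ is a Riemannian metric. A likelihood $q_\mu$ corresponds to $\ell(\mu,z)=\log q_z(z)-\log q_\mu(z)$. Squared geodesic and squared chordal distances both qualify. For a finite nonzero measure $q$, put

$$T(q)=\arg\min_{\mu\in\mathcal M}\int\ell(\mu,z)\,q(dz).$$

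**Schemes.** We include time, if there is any, in the state. Let $f$ be a continuous map from $\mathcal M$ to a metric space, representing the feature to be generated. Unless stated otherwise, $f$ is the identity.

A *scheme for $f$* consists of a connected state manifold $\mathcal N$, a readout $R$ on $\mathcal N$, and conditional velocities $W_z(X)\in T_X\mathcal N$. The velocities are defined and smooth on an open set $O\subset\mathcal N\times\mathcal M$, all of whose slices $O_X\subset\mathcal M$ and $O^z\subset\mathcal N$ are dense. We require:

- **(S1)** For $X_0\in O^z$, the solution of $\dot X_s=W_z(X_s)$ exists in $O^z$ for all $s\geq0$. As $s\to\infty$, it leaves every compact subset of $\mathcal N$ and $R(X_s)\to f(z)$, both locally uniformly in $X_0$.
- **(S2)** Near each point of $\mathcal N\times\mathcal M$, some covector $\xi$, constant in a chart, satisfies $\xi(W)\ge1$ wherever $W$ is defined.

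Condition (S2) is automatic when $O=\mathcal N\times\mathcal M$. The set $O$ is there to accommodate cut loci. With $\tau=-\log(1-t)$, the usual geodesic paths form the scheme

$$\mathcal N=\mathcal M\times(0,\infty),\qquad W_z(x,\tau)=(\log_xz,\,1),\qquad R(x,\tau)=x.$$

Straight paths in an ambient Euclidean space, as in extrinsic RG-VFM, also form a scheme.

**Training.** A *coupling* $\pi$ is a law for $(X_0,z)\in O$. Its marginals are the base $\nu$ and the data distribution $p$. Its occupation measure is $\rho=\int_0^\infty\operatorname{Law}(X_s,z)\,ds$. A network $\mu:\mathcal N\to\mathcal M$ minimizes

$$\int\omega(X)\,\ell(\mu(X),z)\,\rho(dX,dz),\tag{1}$$

where the weight $\omega>0$ makes the integral finite and does not affect the optimum.

Fix a smooth volume on $\mathcal N$. A coupling is *simple* if $\pi=\sum_i\pi_i\otimes\delta_{z_i}$ is a finite sum, and each $\pi_i$ and its occupation measure $\rho_i$ have smooth densities. Its *trained predictor* is the set-valued map

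$$X\longmapsto T\Big(\sum_i\rho_i(X)\,\delta_{z_i}\Big),\qquad\text{defined where }\sum_i\rho_i(X)>0.$$

## 3 Identifiability of endpoint objectives

We call a loss and a scheme *identifiable* if any two simple couplings with the same base and the same trained predictor give $f(z)$ the same law. If identifiability fails, no sampler that uses only the base and the predictor is correct for all simple couplings. This includes stochastic samplers and samplers that inspect the entire network.

### 3.1 A motivating example: a prediction that turns back the clock

Ng et al. (2026, §3.1) consider data at angles $\pm\beta$ on the circle, with $\pi/2<\beta<\pi$. At position $0$ the two endpoints are equally likely, so the marginal velocity vanishes. The Fréchet mean is the antipode $\pi$, which RG-VFM decodes into motion at maximal speed. The cosine loss makes the same prediction.

Now view the position $x$ and prediction $\mu$ as unit vectors, replace time by a variable $r>0$, and decode by

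$$\dot x=\frac{\Pi_x\mu}{r},\qquad\dot r=\langle x,\mu\rangle.\tag{2}$$

The position still moves along the geodesic towards the prediction. An antipodal prediction, however, gives $\dot x=0$ and $\dot r=-1$: the sample stays in place while the clock runs backwards. Section 4 shows that this decoder is exact when the training paths obey the same equations.

### 3.2 The condition imposed by identifiability

**Proposition 1.** *Consider an identifiable loss and scheme for a nonconstant $f$. Let $a,b,\mu\in O_X$ and $\epsilon>0$ satisfy $\mu\in T(\delta_a+\epsilon\delta_b)$. If $W_a(X)$ is not a negative multiple of $W_b(X)$, then*

$$W_a(X)+\epsilon W_b(X)\in\mathbb R\,W_\mu(X).\tag{3}$$

*It suffices to assume identifiability for pairs of couplings with at most five data points in total.*

*Proof.* See Appendix A.1. ∎

Compatibility, with the decoder $\mu\mapsto W_\mu$, would require the multiple in (3) to equal $1+\epsilon$. A clock that advances at unit rate forces this value. Without such a clock the multiple is free, and the sphere construction uses this freedom.

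To prove (3), we suppose that one prediction is consistent with two independent mean velocities. Base mass can then be moved across flow lines without changing the network. We arrange for two such flow lines to end at different data points.

### 3.3 The manifolds that admit endpoint prediction

Condition (3) constrains a single state, but it has a global consequence.

**Theorem 2.** *Suppose a loss and a scheme for a nonconstant $f$ are identifiable. Then $\mathcal M$ is diffeomorphic to $\mathbb S^k\times P$ for some $k\ge1$ and some closed connected manifold $P$, possibly a point. The feature $f$ is constant on each slice $\{y\}\times P$, and $T(q)$ lies in a slice whenever $q$ is supported on that slice.*

*Proof.* See Appendix A.2. ∎

**Theorem 3.** *An identifiable endpoint loss and scheme exist on $\mathcal M$ if and only if $\mathcal M$ is diffeomorphic to $\mathbb S^d$. Every identifiable pair has the following properties.*

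1. *There are smooth maps $\eta,\Phi:\mathcal M\to\mathbb R^{d+1}$, with $\Phi/|\Phi|$ a diffeomorphism onto $\mathbb S^d$, and a function $c$ such that $\ell(\mu,z)=c(z)-\langle\eta(\mu),\Phi(z)\rangle$.*
2. *The loss is not the squared distance of any Riemannian metric.*
3. *At no state $X$ is there a covector that is positive on $W_z(X)$ for all $z\in O_X$. In particular, no clock advances along all conditional paths.*
4. *Suppose the paths are geodesic for a metric $g$, in this sense: for every $x\in\mathcal M$ there are a state $X$ and a linear map $T_X\mathcal N\to T_x\mathcal M$ that sends $W_z(X)$ to a positive multiple of $\log_xz$ for all $z$ near $x$. Then $(\mathcal M,g)$ is a round sphere.*

*Proof.* See Appendix A.3. ∎

Property 1 says that the likelihood is an exponential family with $d+1$ sufficient statistics, restricted to a level set of its log-partition function. The von Mises–Fisher family of fixed concentration is the basic example. Property 2 rules out repairing the RG-VFM loss by changing its paths. Property 3 rules out repairing its paths by changing the endpoint loss.

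### 3.4 Generation in stages

Let $f_1,\dots,f_n$ be continuous features that together separate the points of $\mathcal M$. An *$n$-stage scheme* supplies a scheme for $f_j$ for each $j$ and each level set $Z$ of $(f_1,\dots,f_{j-1})$. Here we take $O=\mathcal N\times\mathcal M$ and require (S1) and (S2) only for $z\in Z$. All stages use one endpoint loss. The scheme is identifiable if each stage is identifiable for data in its level set.

**Theorem 4.** *An identifiable endpoint loss and $n$-stage scheme exist on $\mathcal M$ if and only if $\mathcal M$ is diffeomorphic to a product of at most $n$ spheres.*

*Proof.* See Appendix A.3. ∎

This decides each family of manifolds in the experiments of Ng et al. The sphere needs one stage. The torus $\mathbb T^d$ needs exactly $d$, as its fundamental group shows. No number of stages suffices for $\mathrm{SO}(3)^{19}$, whose fundamental group has torsion.

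## 4 Method

On $\mathbb S^d\subset\mathbb R^{d+1}$, take

$$\mathcal N=\mathbb R^{d+1},\qquad W_z(X)=z,\qquad R(X)=X/|X|,\qquad\ell(\mu,z)=1-\langle\mu,z\rangle,$$

with $R(0)$ arbitrary. The conditional paths are the rays $X_0+sz$, whose radial projections are minimizing geodesics.

**Training loss.** Choose $\omega(X)=(1+|X|^2)^{-1}$ in (1). Along a ray this is a truncated Cauchy kernel in $s$, of explicit mass at most $\pi$. Drawing $s$ from the kernel and weighting by its mass gives an unbiased estimate of the loss without simulation.

Define the flux by $F(X)\,dX=\int z\,\rho(dX,dz)$. The objective is a constant minus $\int\omega\langle\mu,F\rangle\,dX$, so its optimum is $\mu=F/|F|$ where $F\ne0$. This prediction loses the length of the marginal velocity $\mathbb E[z\mid X]$. The objective is therefore incompatible.

**Sampling.** Draw $Y_0\sim\nu$ and solve $\dot Y=\mu(Y)$. In polar coordinates $Y=rx$, this is (2).

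**Theorem 5.** *Consider any coupling whose flux has a $C^1$ density $F$, and let $\mu=F/|F|$. Almost surely, $Y_s$ exists for all $s\ge0$, $|Y_s|\to\infty$, and $Y_s/|Y_s|$ converges. The limit has law $p$. The expected length of the curve traced on the sphere is at most $\mathbb E\operatorname{dist}(X_0/|X_0|,z)$.*

*Proof.* See Appendix A.4. ∎

**Choice of base.** The hypothesis holds for every simple coupling. It also holds for *every* Borel probability measure $p$ if $X_0$ is an independent standard Gaussian. In that case, with $\mathsf N$ the standard normal distribution function,

$$F(X)=(2\pi)^{-d/2}\int z\,e^{-|\Pi_zX|^2/2}\,\mathsf N(\langle X,z\rangle)\,p(dz),$$

which is smooth.

## 5 Limitations

Our impossibility results concern methods that must work for all simple couplings. The counterexamples use dependent couplings whose base has a density on the state space. For a scheme with a clock, this means random starting times. We do not exclude a reconstruction procedure tailored to one base under independent coupling.

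The results also concern an output in $\mathcal M$ itself and a loss that ignores the state. Changing either can avoid the obstruction. For example, rotations can be lifted to $\mathbb S^3$ and generated by Theorem 5, at the cost of predicting a signed quaternion. We do not classify noncompact manifolds or stochastic conditional paths. All statements are at the population level, and we report no experiments.

## 6 Related Work

The closest work is Ng et al. (2026). They give a score criterion for compatibility and exhibit a wrong RG-VFM velocity for geodesic paths. We let the loss, paths and sampler vary together, and classify the manifolds on which some choice works. Exponential families appear as a sufficient construction in their paper and in Guzmán-Cordero et al. (2025). In Theorem 3 an exponential form is forced.

Sampling along field lines, including from a normalized field, is an established idea (Xu et al., 2022; Manukhov et al., 2025). Shlenskii et al. (2026) show that field lines which move backwards can realize maps unavailable to ordinary flow matching. Lee et al. (2026) prove exactness of autonomous flows for regular targets of codimension at least two, using volume expansion and flux balance. Theorem 5 applies these ideas to rays, with the data at infinity, so that the normalized field is itself an endpoint prediction. Its length bound parallels the transport-cost inequality of Liu et al. (2023).

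Losses that elicit a Euclidean mean are Bregman divergences (Banerjee et al., 2005). The general first-order method behind such results is Osband's principle (Osband, 1985; Fissler and Ziegel, 2016), and identity (4) below is an instance of it. Navas (2026) develops the principle for barycentres on the simplex and also treats normalized means. These works characterize losses for a prescribed statistic. We know of no earlier result that derives the topology of the sample space from the requirement of exact generation.

## 7 Conclusion

Among closed manifolds, a single predicted endpoint suffices for exact generation precisely on spheres, or on their products when used in stages. Even on the sphere, both squared geodesic distance and the forward-running clock must be replaced. The cosine loss with rays makes these two changes and samples exactly.

## Appendix

**Organization of the appendix.** Appendix A.1 constructs the indistinguishable couplings, A.2 proves the splitting theorem, and A.3 deduces the classifications. Appendix A.4 treats the ray sampler and is independent of the others.

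## A Proofs

### A.1 Indistinguishable couplings

**Tubes.** Suppose the forward orbits of a smooth field $V$, started near a point $Y$, exist for all time and leave compact subsets of $\mathcal N$ uniformly. A small disc $D$ through $Y$, transverse to $V$, then sweeps out an embedded *tube*. It has coordinates $(y,s)\in D\times(-\delta,\infty)$, with $Y=(0,0)$ and $V=\partial_s$.

Indeed, return times to $D$ are bounded below by transversality and above by uniform escape. Returns to arbitrarily small discs would therefore make $Y$ periodic, which is impossible.

Write the volume as $J\,dy\,ds$, so that $\operatorname{div}(\rho V)=J^{-1}\partial_s(J\rho)$. For compact $D'\subset D$ and $s_0>-\delta$, the set $D'\times[s_0,\infty)$ is closed in $\mathcal N$. By (S1), two such sets for $W_z$ and $W_w$ have compact intersection if $f(z)\ne f(w)$.

**Beams.** Let $\theta(s)=e^{-1/s}$ for $s>0$ and $\theta(s)=0$ otherwise. A *$z$-beam* is a density in a tube of $W_z$ of the form

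$$\rho=J^{-1}\chi(y)\,\theta(s-s_0)\,e^{u(y,s)}.$$

Here $s_0>-\delta$, $\chi\ge0$ is smooth with compact support, and $u$ is smooth and bounded with $\partial_su\ge0$. The source $\pi=\operatorname{div}(\rho W_z)$ is smooth, nonnegative and integrable, and its occupation density is $\rho$. Since $\pi/\rho=(s-s_0)^{-2}+\partial_su$, we have $\rho\le C\pi$ on each compact set.

A finite family of $z_i$-beams $\rho_i$ defines a simple coupling after normalization, which we postpone to the end. The $z_i$ need not be distinct. Put

$$F=\sum_i\rho_iW_{z_i},\qquad\bar F=F\Big/\sum_i\rho_i.$$

We say that $X$ *drains to beam $j$* if its $\bar F$-trajectory reaches a tail $\{\chi_j>0,\ s>S\}$ of that beam which is disjoint from the supports of all other beams. In the tail, $\bar F=W_{z_j}$. Draining is thus an open condition, and $\bar F$ has a tube at any draining point.

**Lemma 6.** *Suppose $X$ drains to beam $j$, and let $\sigma$ be a smooth probability density supported sufficiently close to $X$. There is a smooth function $\lambda$ such that $\sigma_i=\operatorname{div}(\lambda\rho_iW_{z_i})$ satisfies*

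$$\sum_i\sigma_i=\sigma,\qquad|\sigma_i|\le C\pi_i,\qquad\int\sigma_i=\mathbf 1_{i=j}.$$

*Proof.* Let $m$ be the occupation density of $\sigma$ under $\bar F$, and set $\lambda=m/\sum_i\rho_i$, extended by zero. Then $\sum_i\sigma_i=\operatorname{div}(m\bar F)=\sigma$.

Outside a compact set, the support of $m$ lies in the tail of beam $j$. For $i\ne j$, the function $\lambda\rho_i$ therefore has compact support, and $\int\sigma_i=0$. It follows that $\sigma_j$ also has compact support, and that it has integral one. Finally, $\sigma_i=\lambda\pi_i+\rho_i\,d\lambda(W_{z_i})$, and $\rho_i\le C\pi_i$ on compact sets. ∎

**Lemma 7.** *Let $Y\in O^w$, with $F(Y)$ and $W_w(Y)$ linearly independent and $f(w)\ne f(z_i)$ for all $i$. Let $E$ be a closed subset of the union of the supports of the beams. Suppose that $E$ meets the forward $W_w$-orbit of $Y$ only at $Y$, and that near $Y$ it coincides with the incoming half of the $F$-trajectory through $Y$. Then we can add a $w$-beam to which $Y$ drains. The new beam vanishes on $E$, and its support meets $E$ only at $Y$.*

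*Proof.* Take a tube of $W_w$ at $Y$, choosing the disc so that $ds(F(Y))>0$. Add the beam $KJ^{-1}\chi(y)\theta(s)$, where $\chi=1$ near $0$. Its support meets the old supports only where $s<S$, for some $S$.

Near $Y$, the set $E\setminus\{Y\}$ lies in $\{s<0\}$. The rest of $E$ is closed and misses the segment $\{0\}\times[0,S]$. Shrinking the support of $\chi$ therefore gives the claims about $E$.

Fix a thin box $\{|y|\le\delta',\ 0\le s\le S+1\}$ on which $\chi=1$. In it, the new flux has $|\dot y|\le C$ independently of $K$, while

$$\dot s=ds(F)+K\theta(s)/J.$$

The first term is bounded, and is bounded below by a positive constant for small $s$. The second tends to infinity with $K$, uniformly away from $s=0$. The time needed to cross the box in the $s$ direction therefore tends to zero. For large $K$, the trajectory of $Y$ reaches $s=S+1$ before $|y|$ reaches $\delta'$. ∎

**Proof of Proposition 1.** Suppose that $A=W_a+\epsilon W_b$ and $W_\mu$ are linearly independent at $X$. We construct two couplings that violate identifiability.

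*Step 1: a region of constant prediction.* The set $f(\mathcal M)$ is infinite and $O_X$ is dense. We can thus choose $w_1,w_2\in O_X$ whose $f$-values differ from each other and from those of $a,b,\mu$. Choose $\kappa>0$ so that $A+\kappa W_\mu$ is parallel to neither $W_{w_1}$ nor $W_{w_2}$ at $X$.

In a chart centred at $X$, choose a linear function $\xi$ that is positive on $W_a(X)$ and $W_b(X)$, and another, $\xi'$, that is positive on $W_\mu(X)$. For large $\Lambda$, the germs

$$e^{\Lambda\xi},\qquad\epsilon e^{\Lambda\xi},\qquad\kappa e^{\Lambda\xi'}$$

extend to an $a$-beam, a $b$-beam and a $\mu$-beam. To see this, fix the three tubes at $X$ and $s_0<0$, and solve for $u$ near $X$. For large $\Lambda$ we have $\partial_su>0$ there. Now replace the argument $s$ of $u$ by a smooth nondecreasing function of small range that equals $s$ near zero, and take $\chi$ of small support, equal to one near zero.

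On a neighbourhood $Z$ of $X$, the unnormalized posterior has the form $\alpha(\delta_a+\epsilon\delta_b)+\beta\delta_\mu$ with $\alpha,\beta>0$. Every measure of this form has the unique prediction $\mu$. Moreover, $F(X)=A(X)+\kappa W_\mu(X)$.

*Step 2: draining the region to $w_1$.* Let $E$ be a short arc of the $F$-trajectory, from $X$ to a point $Y$. In a tube of $W_{w_1}$ at $X$, the coordinate $y$ is injective on $E$, so Lemma 7 applies. Add the resulting $w_1$-beam and update $F$. After shrinking $Z$, the posterior on $Z$ is unchanged and every point of $Z$ drains to this beam.

*Step 3: diverting one trajectory to $w_2$.* Follow $A$ from $X$ for a short time $r$, along an arc $c\subset Z$ ending at $X'$. Let $\Gamma$ and $\Gamma'$ be the forward $\bar F$-trajectories of $X$ and $X'$. Since $A$ and $F$ are independent at $X$, these lie on distinct lines of an $\bar F$-tube. They are therefore disjoint, closed and embedded.

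Take a tube of $W_{w_2}$ at $X$, with a coordinate $y_1$ satisfying $dy_1(F(X))>0$. Fix $e>0$ such that $y_1$ takes every value in $[0,2e]$ on an initial arc of $\Gamma$. Decrease $r$ so that $c$ lies in this tube and $|y_1|<e$ on $c$.

By Sard's theorem, some number in $(e,2e)$ is a regular value of $y_1$ on the part of $\Gamma\cup\Gamma'$ inside the tube. Start a $W_{w_2}$-orbit at a point of $\Gamma$ where $y_1$ has this value. The orbit eventually leaves the existing beams for good, so it has a last point $Y'$ on $\Gamma\cup\Gamma'$. It misses $c$, and regularity makes $F(Y')$ and $W_{w_2}(Y')$ independent.

Apply Lemma 7 at $Y'$. Take $E$ to be the union of $c$, the trajectory not containing $Y'$, and the other trajectory up to $Y'$. Now one of $X,X'$ drains to the $w_1$-beam and the other to the $w_2$-beam. The posterior near $c$ is unchanged.

*Step 4: an invisible perturbation.* Let $\sigma^0$ be a smooth probability density concentrated near $X$, and let $\sigma^t$ be its image under the time-$t$ flow of $A$. The function $m=\int_0^r\sigma^t\,dt$ is supported near $c$, and $\operatorname{div}(mA)=\sigma^0-\sigma^r$. Let $\lambda^0,\lambda^r$ be given by Lemma 6 for $\sigma^0,\sigma^r$.

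Define $\Delta\rho_i=(\lambda^r-\lambda^0)\rho_i$, with an additional term $m$ for the $a$-beam and $\epsilon m$ for the $b$-beam. Put $\Delta\pi_i=\operatorname{div}(\Delta\rho_iW_{z_i})$. Then

$$\sum_i\Delta\pi_i=(\sigma^r-\sigma^0)+(\sigma^0-\sigma^r)=0.$$

The sources of the $a$- and $b$-beams are positive near $c$, so Lemma 6 gives $|\Delta\pi_i|\le C\pi_i$. Integrating along the tubes shows that $\Delta\rho_i$ is the occupation density of $\Delta\pi_i$. In particular, $|\Delta\rho_i|\le C\rho_i$.

For $0<t<1/C$, the families $(\pi_i)$ and $(\pi_i+t\Delta\pi_i)$ thus give simple couplings with the same base. Off the support of $m$, their unnormalized posteriors differ by a positive factor. On that support, both have the form in Step 1. Their trained predictors are therefore equal. By Lemma 6, however, mass $t$ has moved between $w_1$ and $w_2$, so the laws of $f(z)$ differ. Only $a,b,\mu,w_1,w_2$ were used. ∎

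### A.2 Splitting off a sphere

We prove Theorem 2. In a chart of $\mathcal N$, write $\Phi_X(z)=W_z(X)$ and $\phi_X=\Phi_X/|\Phi_X|$. We omit $X$ when it is fixed. Gradients on $\mathcal M$ refer to $G$.

**A first-order identity.** Call $\zeta\in T_\mu\mathcal M$ a *subgradient* of $\ell(\cdot,z)$ if $\zeta=\nabla\varphi(\mu)$ for some smooth $\varphi$ such that $\ell(\cdot,z)-\varphi$ has a local minimum at $\mu$. We claim that if $\mu,z\in O_X$ and $\phi(z)\ne-\phi(\mu)$, then every such $\zeta$ satisfies

$$\Pi_{\phi(\mu)}\Phi(z)=-|\Phi(\mu)|\,d\phi_\mu(\zeta).\tag{4}$$

Differentiating $\nabla_1\ell(a,a)=0$ shows that $a\mapsto\nabla_1\ell(\mu,a)$ has differential $-\mathrm{id}$ at $\mu$. Hence there is a smooth curve $a_\epsilon$ with $a_0=\mu$, $\dot a_0=\zeta$ and $\nabla_1\ell(\mu,a_\epsilon)=-\epsilon\zeta$.

For small $\epsilon>0$, the function $\ell(\cdot,a_\epsilon)+\epsilon\varphi$ is strictly convex on a fixed small coordinate ball about $\mu$, and is critical at $\mu$. Thus $\mu$ minimizes $\ell(\cdot,a_\epsilon)+\epsilon\ell(\cdot,z)$ on that ball. Outside the ball this sum is bounded away from zero, while its value at $\mu$ tends to zero. So $\mu\in T(\delta_{a_\epsilon}+\epsilon\delta_z)$. Proposition 1 gives

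$$\Pi_{\phi(\mu)}\big(\Phi(a_\epsilon)+\epsilon\Phi(z)\big)=0,\tag{5}$$

and differentiating at $\epsilon=0$ proves (4).

**Extension beyond $O$.** Fix $X_0$ and a small ball $U\subset\mathcal M$, so that $\ell$ is smooth near $\bar U\times\bar U$ and (S2) holds on $U$ for $X$ near $X_0$. Then (4) holds with $\zeta=\nabla_1\ell(\mu,z)$ for all $\mu,z\in U\cap O_X$. There are two cases.

- If $\phi_{X_0}$ takes distinct values at $\mu_1,\mu_2\in U\cap O_{X_0}$, these values are independent by (S2). The two instances of (4) express $\Phi_X(z)$ as a smooth function of $X$ near $X_0$ and $z\in U$. This extension does not vanish, again by (S2).
- Otherwise, $\phi_{X_0}$ extends to a constant on $U$. Fix $\mu\in U\cap O_{X_0}$. The right side of (4) tends to zero uniformly in $z$ as $X\to X_0$. Since $\xi(\Phi_X)\ge1$, it follows that $\phi_X\to\phi_{X_0}$ uniformly on $U$.

Thus every $\phi_X$ extends smoothly to $\mathcal M$, and the extensions depend continuously on $X$ in the uniform norm. In both cases,

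$$\phi(z)\in V_\mu:=\mathbb R\phi(\mu)+\operatorname{im}d\phi_\mu\qquad(\mu,z\in U).\tag{6}$$

We use the following observation twice. *A smooth map from a closed connected manifold to a unit sphere that satisfies (6) locally is either constant or a submersion onto a great sphere of positive dimension.* Indeed, (6) implies $V_\mu=\operatorname{span}\phi(U)$ for all $\mu\in U$. So $V_\mu$ is locally constant, and hence equals a fixed space $V$. If $\dim V=1$, the map is constant. Otherwise it is a submersion into the unit sphere of $V$, with open and closed image.

When $\phi_X$ is nonconstant, the first case above therefore holds on every ball, and $W$ extends smoothly near $\{X\}\times\mathcal M$. Identity (4) then holds without the restriction $\mu,z\in O_X$. To see this, approximate $X$ by states in the dense set $O^\mu\cap O^z\cap O^{a_\epsilon}$ and pass to the limit in (5).

**The fibres do not depend on the state.** Let $\phi,\psi$ be the maps for two nearby states, so that $\sup|\phi-\psi|<1$. Let $P$ be a connected component of a fibre of $\phi$. We show that $\psi$ is constant on $P$, and may assume that $\psi$ is not constant on $\mathcal M$.

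For nearby $\mu,z\in P$, identity (4) for $\phi$ gives $\nabla_1\ell(\mu,z)\in T_\mu P$; this is trivial if $\phi$ is constant. Identity (4) for $\psi$ then shows that $\psi|_P$ satisfies (6). Its image contains no antipodal pair, so the observation makes it constant.

By symmetry, $\ker d\phi=\ker d\psi$. Since $\mathcal N$ is connected, the components of the fibres are the same for all states.

If $z,z'$ lie in one component, $W_z$ and $W_{z'}$ define a single smooth direction field on $O^z\cup O^{z'}$. Their orbits from a common starting point both leave every compact set, so they trace the same curve. By (S1), $f(z)=f(z')$. Since $f$ is nonconstant, every $\phi_X$ is a submersion onto a great sphere $\mathbb S^k$ with $k\ge1$. Fix one such map $\phi$, and regard $\Phi$ as taking values in $\mathbb R^{k+1}$.

**Integrating the identity.** Let $H$ be the $G$-orthogonal complement of $\ker d\phi$. By (4), if $\phi(\mu)\ne-\phi(z)$, the $H$-component of any subgradient is $L_\mu\Phi(z)$, where

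$$L_\mu=-|\Phi(\mu)|^{-1}(d\phi_\mu|_H)^{-1}\Pi_{\phi(\mu)}.$$

Let $\gamma$ be a lift, tangent to $H$, of a piecewise geodesic path in $\mathbb S^k$. Such lifts exist because $\mathcal M$ is compact. We claim that

$$\ell(\gamma(1),z)-\ell(\gamma(0),z)=\int_0^1G\big(\dot\gamma,L_\gamma\Phi(z)\big)\,dt.\tag{7}$$

As $\ell$ need not be differentiable, we use a standard viscosity argument (Crandall and Lions, 1983). By continuity, it suffices to work away from the corners and the finitely many times at which $\phi(\gamma)=-\phi(z)$. Choose local coordinates $(x_1,x')$ in which $\gamma$ is the first axis and $\partial_1$ lies in $H$. Subtract from $\ell(\cdot,z)$ a smooth $x_1$-primitive of $G(\partial_1,L\Phi(z))$, and call the result $v$. Any smooth function touching $v$ from below has zero $x_1$-derivative at the point of contact.

Suppose $v(s_1,0)<v(s_2,0)$, with $s_0<s_1<s_2$. For small $\epsilon>0$ and large $K$, the function

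$$v-\epsilon\log(x_1-s_0)+K|x'|^2$$

has an interior minimum in the product of $(s_0,s_2)$ and a small ball. This contradicts the preceding statement. Reversing $x_1$ excludes the opposite inequality. So $v$ is constant on the axis, which proves (7).

**Triviality of the bundle.** Fix $y\in\mathbb S^k$ and let $P=\phi^{-1}(y)$. Given $\mu\in\mathcal M$, lift any piecewise geodesic path from $\phi(\mu)$ to $y$, starting at $\mu$ and ending at some $r\in P$. For $z\in P$ we have $\Phi(z)=|\Phi(z)|y$, so (7) gives

$$\ell(\mu,z)=\ell(r,z)+C\,|\Phi(z)|\qquad(z\in P),\tag{8}$$

with $C$ independent of $z$. Thus $r$ is the unique minimizer of $z\mapsto\ell(\mu,z)/|\Phi(z)|$ on $P$. In particular, $r=r(\mu)$ does not depend on the path.

Transport along lifts is a diffeomorphism between fibres and varies smoothly with the path. Hence $(\phi,r):\mathcal M\to\mathbb S^k\times P$ is a diffeomorphism. The fibres are connected because $\mathcal M$ is, so $f$ is constant on each of them.

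Finally, if $\mu\notin P$, setting $z=r$ in (8) gives $C>0$. Then $r$ has strictly smaller loss than $\mu$ at every $z\in P$. So $T(q)\subset P$ whenever $q$ is supported on $P$. ∎

### A.3 The classifications

**Proof of Theorem 3.** On a sphere, the trained predictor of Section 4 determines the set $\{F\ne0\}$ and the field $F/|F|$ on it. Theorem 5 therefore gives identifiability, which transfers through diffeomorphisms. Conversely, apply Theorem 2 with $f$ the identity. Then $P$ is a point and $\phi:\mathcal M\to\mathbb S^d$ is a diffeomorphism.

*Property 1.* Apply (7) along paths from a fixed $\mu_0$ to $\mu$. The right side is a linear function of $\Phi(z)$, which we write as $-\langle\eta(\mu),\Phi(z)\rangle$. The values of $\Phi$ span $\mathbb R^{d+1}$, so $\eta(\mu)$ does not depend on the path. It is smooth because paths can locally be chosen to depend smoothly on $\mu$. Take $c=\ell(\mu_0,\cdot)$.

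*Property 2.* By property 1, $\ell(\cdot,z)$ is smooth. Squared distance from $z$ is not differentiable at a farthest point: it has a maximum there, yet decreases at a nonzero rate along a minimizing geodesic to $z$.

*Property 3.* The set $\phi_X(O_X)$ is dense in a great sphere. A linear function either vanishes on this set or takes both signs on it.

*Property 4.* The case $d=1$ is trivial, so let $d\ge2$. By property 1, $\nabla_1\ell(\mu,z)$ is linear in $\Phi(z)$. Applying (4) at two values of $\mu$ shows that every $\Phi_X(z)$ is linear in $\Phi(z)$.

The hypothesis thus supplies, for each $x$, a linear map $B:\mathbb R^{d+1}\to T_x\mathcal M$ such that $B\Phi(z)$ is a positive multiple of $\log_xz$ near $x$. This map is onto. Near $x$, the geodesic with direction $v$ is sent by $\phi$ into the two-dimensional plane $B^{-1}(\mathbb Rv)$. So $\phi$ maps geodesics to great circles.

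Beltrami's theorem states that a metric with the same unparametrized geodesics as a metric of constant curvature has constant curvature itself (see Matveev, 2006). As $\mathcal M$ is closed and simply connected, it is a round sphere. ∎

**Proof of Theorem 4.** On a product of spheres, use the sum of the cosine losses, and let stage $j$ use rays in the direction of the $j$th factor. The optimal predictions separate over the factors. Theorem 5, applied conditionally on the earlier factors, makes each stage identifiable. Any unused stages can have constant features.

Conversely, start from $P_0=\mathcal M$. We construct closed connected submanifolds $P_j$ on which $f_1,\dots,f_j$ are constant, and such that $T(q)\subset P_j$ for every $q$ supported on $P_j$.

Given $P_{j-1}$, the last property means that restricting the loss to $P_{j-1}$ does not change any optimal prediction for data in $P_{j-1}$. Stage $j$ therefore restricts to an identifiable scheme on $P_{j-1}$. If $f_j$ is constant there, set $P_j=P_{j-1}$. Otherwise, Theorem 2 gives $P_{j-1}\cong\mathbb S^{k_j}\times P_j$, where $P_j$ is a slice with the required properties. The features separate points, so $P_n$ is a point. ∎

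### A.4 Exactness of the ray sampler

We prove Theorem 5. For $\zeta\in C_c^1(\mathbb R^{d+1})$, integration along rays gives

$$\int F\cdot\nabla\zeta=-\mathbb E\,\zeta(X_0).$$

So the base has the continuous density $\nu=\operatorname{div}F$. The derivative of $F$ vanishes almost everywhere on $\{F=0\}$, so $F(Y_0)\ne0$ almost surely. We may then follow $F$ in place of $F/|F|$, which changes only the parametrization.

If $\Psi(X,v)\ge0$ is convex and positively homogeneous in $v$, Jensen's inequality gives

$$\int\Psi(X,F(X))\,dX\le\mathbb E\int_0^\infty\Psi(X_0+sz,z)\,ds.\tag{9}$$

**Escape.** Let $\psi_t$ be the maximal flow of $F$. By Liouville's formula, the occupation density of this flow, started from $\nu$, is

$$h(X)=\int\nu(\psi_{-t}X)\exp\Big(-\int_0^t\nu(\psi_{-u}X)\,du\Big)\,dt\le1.$$

The outer integral runs over the $t\geq0$ for which $\psi_{-t}X$ exists. The bound holds because the integrand is minus the derivative of the exponential.

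Consequently, almost every trajectory spends finite time, and has finite length, in each ball. A trajectory with finite lifetime leaves every compact set. One with infinite lifetime cannot remain in a ball, and crosses any annulus only finitely often. In both cases it tends to infinity. Its length is infinite, so its unit-speed parametrization exists for all time.

**Convergence of the direction.** Almost every trajectory avoids the origin, since a single orbit has measure zero. By (9) and $h\le1$, the expected length of its radial projection is

$$\int h\,\frac{|\Pi_XF|}{|X|}\le\int\frac{|\Pi_XF|}{|X|}\le\mathbb E\operatorname{dist}(X_0/|X_0|,z)\le\pi.\tag{10}$$

The projection therefore converges almost surely, to a limit $y_\infty$.

**The limiting law.** Fix $b\in C^1(\mathbb S^d)$, and choose $u\in C^1(\mathbb R^{d+1})$ with $u(X)=b(X/|X|)$ for $|X|\ge1$. By (10), $F\cdot\nabla u$ is integrable. Put $D=(1-h)F$. Integrating $\nabla u$ along rays and along trajectories, and subtracting, gives

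$$\mathbb E\,b(z)-\mathbb E\,b(y_\infty)=\int D\cdot\nabla u.$$

The same computation with compactly supported test functions shows that $\operatorname{div}D=0$ in the sense of distributions.

Let $\chi_L$ be a smooth, compactly supported, radially nonincreasing cutoff that equals one for $|X|\le L$. Testing $\operatorname{div}D=0$ against $u\chi_L$ and against $\chi_L$ yields

$$\Big|\int\chi_LD\cdot\nabla u\Big|\le\|u\|_\infty\int|D\cdot\nabla\chi_L|=2\|u\|_\infty\int(D\cdot\nabla\chi_L)_+\le2\|u\|_\infty\int(F\cdot\nabla\chi_L)_+.$$

The radius is convex along a ray, so $\chi_L$ first increases and then decreases along it. Its total increase is at most $1-\chi_L(X_0)$. By (9), the last integral is at most $\mathbb P(|X_0|>L)$.

Letting $L\to\infty$ gives $\mathbb E\,b(y_\infty)=\mathbb E\,b(z)$ for every $b$. Hence $y_\infty$ has law $p$. ∎
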